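# A Sharp Scalability Threshold for Decentralized Adaptive Stabilization of Time-Delayed Networks with Decoupled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano and Sun stabilize unknown nonlinear time-delayed networks by letting each node raise its own gain at a capped rate, using a delayed measurement of its own state. We ask whether the transient stays bounded as the number $n$ of nodes grows. We consider the input matrix $-I_n$, identical tuning parameters, and couplings whose Jacobians have absolute row sums at most $L$. The answer is decided by an explicit number $\rho$, which depends on $L$, the rate cap, the tuning delay and the initial gain. The worst-case peak is bounded if $\rho<1$, linear in $n$ if $\rho=1$, and exponential in $n$ if $\rho>1$, with a rate that we determine exactly. The networks giving these lower bounds are time-varying. For linear time-invariant couplings and every $L$, the peak is bounded independently of $n$ if the tuning is delay-free, or if the network and its initial data are positive. With any positive tuning delay and sufficiently large $L$, linear time-invariant couplings of mixed sign can make the peak exponential in $n$.

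## I. Introduction

A decentralized adaptive controller can be installed on a network of any size, because each node needs only its own state. Whether it performs equally well at every size is a separate matter. A node that has not yet been excited has had no reason to raise its gain. A growing signal might therefore travel through the network and always stay one node ahead of the adaptation. The tuning rule of Kawano and Sun [1] invites this question, since it reacts after a delay and at a limited rate. In this paper, we determine when such a signal exists.

#### Literature Review

High-gain adaptive stabilization with a single gain is classical [2]. Sun et al. [3] assigned one adaptive gain to each node of a linear network with a generalized diagonally dominant input matrix, with scalability as a main motivation. Related rules appear in epidemic control [4], [5]. The paper [1] treats nonlinear time-delayed networks and includes a rate cap and a tuning delay. The theorems in [1], [3] establish convergence for each fixed network. They give no transient bound that is uniform in its size.

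Uniform bounds are the subject of string stability [6], scalable input-to-state stability [7], and small-gain theory for infinite networks [8]. Closest to our setting is the work of Xie, Russo and Middleton [9], which obtains scalability of nonlinear time-delayed networks from contraction in a maximum norm. For the class studied below, conditions of this type amount to a fixed gain larger than the coupling strength. That is the knowledge which adaptation is meant to replace. Other designs for large or infinite unknown networks use communication [10], previously collected data [11], or different adaptive laws [12].

For centralized control of unknown discrete-time systems, Chen and Hazan [13] proved a lower bound that is exponential in the dimension. Our lower bounds share their idea of exciting one fresh direction after another. In our setting, however, a centralized rule has a dimension-free transient. To our knowledge, neither a threshold nor a growth rate was known for the rules in [1], [3].

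#### Contribution

We study the rule of [1] with identical tuning parameters and input matrix $-I_n$, as in the case study of that paper. The results are the following.

- For nonlinear time-varying couplings of strength at most $L$, we give a necessary and sufficient condition for the peak to be bounded independently of $n$. We also find the order of growth at the threshold and the exact exponential rate above it.
- For linear time-invariant (LTI) couplings with delay-free tuning, there is no threshold. The peak is bounded independently of $n$ for every $L$, however small the rate cap and whatever the signs and transmission delays.
- With a tuning delay, such a bound persists for positive LTI networks with nonnegative initial data. It fails for LTI networks of mixed sign when $L$ is large.

We also bound the limit gains, and give sufficient conditions for some non-diagonal input and output maps.

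#### Organization

Section II formulates the problem. Section III presents the threshold, and Section IV treats LTI networks. Section V contains examples. The appendices contain the proofs.

#### Notation

The maximum norm on $\mathbb R^n$ and its induced matrix norm are written $\|\cdot\|$. We set $s_+:=\max\{s,0\}$, and $\mathbf 1$ denotes an indicator function.

## II. Problem Formulation

For $i=1,\dots,n$ and $t\ge0$, consider

$$\dot x_i(t)=f_i\big(t,x(t),x(t-T_1(t)),\dots,x(t-T_r(t))\big)-k_i(t)x_i(t),\tag{1}$$

$$\dot k_i(t)=\min\{a,\ b|x_i(t-\tau)|\},\qquad k_i(0)=k_0.\tag{2}$$

Here $a>0$ is the rate cap, $\tau\ge0$ is the tuning delay, $b>0$ and $k_0\ge0$. The transmission delays $T_\ell\ge0$ are continuously differentiable, with $\dot T_\ell\le d$ for some $d\in[0,1)$. On $(-\infty,0]$, the state equals a continuous function $\phi$ with $\sup_t\|\phi(t)\|\le R$, where $R>0$. Throughout,

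$$q:=\max\{R,\ a/b\}.$$

The map $f(t,y_0,\dots,y_r)$ is continuous, continuously differentiable in $(y_0,\dots,y_r)$, and satisfies $f(t,0,\dots,0)=0$. We say that the network has *strength at most* $L>0$ if

$$\sum_{\ell=0}^r\sum_{j=1}^n\left|\frac{\partial f_i}{\partial y_{\ell,j}}\right|\le L\qquad\text{everywhere, for all } i.\tag{3}$$

Define the running maximum

$$m(t):=\max\Big\{R,\ \sup_{0\le s\le t}\|x(s)\|\Big\}.$$

By (3), $|f_i|\le Lm(t)$ along solutions, so $m(t)\le Re^{Lt}$. Solutions are therefore unique and global [14]. By [1, Theorem IV.2], $x(t)\to0$ and each gain has a finite limit $k_i^\infty$.

The *peak* of a solution is $\sup_{t\ge0}\|x(t)\|$. Let $M_n$ be the supremum of the peak over all $n$-node networks of strength at most $L$, with any number of delays, and over all $\phi$ bounded by $R$.

**Problem II.1.** For which $L,a,b,\tau,k_0$ is $M_n$ bounded in $n$? How fast does it grow otherwise, and what changes if the couplings are LTI? ◁

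## III. Scalability Threshold

### A. Main Result

Suppose that a node at rest receives a very large step input. Its tuning rule saturates almost at once, so its gain and its normalized response are close to the functions $\kappa$ and $z$ defined by

$$\kappa(s):=k_0+a(s-\tau)_+,\qquad \dot z=L-\kappa z,\quad z(0)=0.\tag{4}$$

Since $z(s)\to0$ as $s\to\infty$, we can define

$$\rho:=\max_{s\ge0}z(s).$$

Thus $\rho\ge1$ means that a fresh node can be driven up to the current maximum before its gain stops it.

If $\rho\ge1$, then $L>k_0$, because $k_0z<L$. In this case, let $t_1$ be the first time at which $z=1$, and set

$$t_2:=\tau+\frac{L-k_0}{a},\qquad G:=\exp\int_{t_1}^{t_2}\big(L-\kappa(s)\big)\,ds.\tag{5}$$

We have $t_1\le t_2$, since $\dot z(t_1)\ge0$. The identity

$$\tfrac{d}{ds}(z-1)=(L-\kappa)-\kappa(z-1)\tag{6}$$

shows that $t_1=t_2$ if and only if $\rho=1$. Hence $G=1$ when $\rho=1$, and $G>1$ when $\rho>1$.

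**Theorem III.1.** For the networks (1)–(3) and every $R>0$, the following hold.

I) If $\rho<1$, then $M_n\le q/(1-\rho)$ for all $n$.

II) If $\rho=1$, then $cn\le M_n\le e\,q\,n$ for all $n$, with $c>0$ independent of $n$.

III) If $\rho>1$, then $RG^{n-1}\le M_n\le e\,q\,nG^n$ for all $n$. In particular, $M_n^{1/n}\to G$.

The lower bounds remain valid if the supremum is restricted to directed chains with linear, nonnegative, time-varying couplings and constant delays.

*Proof:* See Appendix A. ∎

The number $\rho$ is proportional to $L$ and does not involve $b$. Every choice of tuning parameters therefore has a finite critical coupling strength, which cannot be raised by increasing $b$.

**Corollary III.2.** Let $k_0=0$. Then $\sup_nM_n<\infty$ if and only if

$$L\tau+\sum_{j=1}^\infty\frac{1}{j!\,(2j-1)}\left(\frac{L^2}{2a}\right)^{j}<1.\tag{7}$$

For $\tau=0$, this reads $a>(0.5854\ldots)L^2$.

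*Proof:* By (6), $\rho<1$ if and only if $z(\tau+L/a)<1$. With $v=L^2/(2a)$, solving (4) gives
$$z(\tau+L/a)=e^{-v}\Big(L\tau+2v\int_0^1e^{vu^2}du\Big).$$
Expanding $e^v$ and the integral in powers of $v$ yields (7). ∎

**Remark III.3.** The lower bound in III) uses only two properties of the gains. The first is $0\le k_i(t)\le k_0+at$. The second is that $k_i(t)\le\kappa(t-\sigma)$ whenever $\sigma\ge0$ and $x_i$ vanishes on $(-\infty,\sigma]$. Among rules with these properties, (2) thus has the largest critical strength and the smallest exponential rate.

The growth is caused by decentralization. A common gain with $\dot k=\min\{a,b\|x(t-\tau)\|\}$ and $k(0)=k_0$ has peak at most $q\exp(L\tau+L^2/(2a))$ for every $n$; see Appendix A. ◁

### B. Limit Gains

When the couplings have summable weights, a uniform bound on the peak gives a uniform bound on the gains.

**Proposition III.4.** Suppose that a solution of (1), (2) satisfies $\|x(t)\|\le M$ for all $t\in\mathbb R$. Suppose also that, along this solution,
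$$|f_i|\le\sum_{\ell,j}c_{\ell ij}|y_{\ell,j}|,\qquad \sum_{\ell,j}c_{\ell ij}\le\Lambda\qquad\text{for all } i,$$
with constants $c_{\ell ij}\ge0$. Then $k_i^\infty$ and $\int_0^\infty|x_i|\,dt$ are bounded by a constant depending only on $M,\Lambda,a,b,\tau,k_0,d$ and $T_d:=\max_\ell T_\ell(0)$.

On the other hand, if $\rho>1$, there are chains of strength at most $L$, with $\Lambda$ and the delays independent of $n$, on which $k_n^\infty\ge c\sqrt n$ for some $c>0$ and all large $n$.

*Proof:* See Appendix B. ∎

### C. Non-Diagonal Input and Output Maps

The paper [1] also allows a non-diagonal input matrix $B$ and, in its dual problem, an output map $H$. Item I) of Theorem III.1 extends to both as a sufficient condition. We take $B$ and $H$ continuous and locally Lipschitz in the state arguments.

**Proposition III.5.** Assume (2) and (3), and let $0\le\theta<1$.

I) Let $\dot x=f+\operatorname{diag}(k_i)H$, where $\|H(t,y_0,\dots,y_r)+y_0\|\le\theta\max_\ell\|y_\ell\|$. If $\rho+\theta<1$, the peak is at most $q/(1-\rho-\theta)$.

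II) Let $\dot x=f+B\operatorname{diag}(k_i)x$, where $\|B(t,y_0,\dots,y_r)+I_n\|\le\theta$. Choose $\lambda>k_0$ with $(1-\theta)\lambda^2>L\lambda+a$. If $\rho':=\rho(1+\theta\lambda/L)<1$, the peak is at most $q/(1-\rho')$.

*Proof:* See Appendix C. ∎

## IV. Linear Time-Invariant Networks

The chains in Theorem III.1 keep each node at rest until a link is switched on. We now ask whether a network without switching can surprise its nodes in the same way. Let

$$f=\sum_{\ell=0}^rA_\ell\,x(t-T_\ell),\qquad \sum_{\ell,j}|A_{\ell,ij}|\le L\quad\text{for all } i,\tag{8}$$

with constant matrices, $T_0=0$, and constant delays $T_\ell\ge0$. Without a tuning delay, it cannot.

**Theorem IV.1.** Let $\tau=0$. For all $L,a>0$ there is a constant $C(L,a)$ such that every solution of (1), (2), (8) has peak at most $C(L,a)\,q$. The constant does not depend on $n$, the matrices, the transmission delays, $b$, $k_0$ or $R$.

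*Proof:* See Appendix D. ∎

The proof combines rescaling with a Liouville-type statement, a strategy familiar from a priori estimates for elliptic equations [15]. What makes it work here is the saturation in (2). At large amplitude, $\dot k_ix_i$ is close to $ax_i$ whether or not node $i$ is adapting. This forces the rescaled limits to be analytic, and an analytic signal cannot start from rest. The argument does not give an explicit constant.

For positive networks, we can allow a tuning delay and make the bound explicit.

**Theorem IV.2.** Let $\tau\ge0$. Suppose that $A_0$ is Metzler and that $A_1,\dots,A_r$ and $\phi$ are entrywise nonnegative. Then the solution of (1), (2), (8) has peak at most $7q\exp\big(12L(\tau+L/a)\big)$.

*Proof:* See Appendix E. ∎

The two hypotheses, $\tau=0$ and positivity, cannot both be dropped.

**Theorem IV.3.** Let $\tau,a,b,R>0$ and $k_0\ge0$. There is $L>0$ with the following property. For every $n\ge2$, some $n$-node network (1), (2), (8), with the single transmission delay $\tau/2$ and with $\phi$ bounded by $R$, has peak at least $2^nR$.

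*Proof:* See Appendix F. ∎

The construction uses the controller itself as the switch. Three nodes receive two inputs and their sum. Their responses obey superposition until the first gain moves, which takes at least $\tau$ time units. The defect of superposition is therefore exactly zero for a while and then rises abruptly to a large value. This defect drives the next group of nodes. The network also contains long-range links with geometrically decaying weights.

## V. Example

Take $L=a=1$ and $k_0=0$. By (7), $M_n$ is bounded exactly when $\tau<0.4537\ldots$. For $\tau=1$, we have $t_1=1$, $t_2=2$ and $G=e^{1/2}$, so $M_{200}>10^{43}R$. A common gain with the same cap and delay keeps the peak below $4.5q$.

Next, consider the delayed SIS network of [1], where $f_i=(1-x_i(t))\sum_jc_{ij}x_j(t-T)$. Solutions starting in $[0,1]^n$ remain there. Proposition III.4 applies with $M=1$ and $\Lambda=\max_i\sum_jc_{ij}$. For fixed tuning parameters, the limiting recovery rates are thus bounded in terms of $\Lambda$ and $T$, whatever the number of populations.

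The simulation in [1] uses $a=0.1$, $k_0=10$ and $\tau=100$. For these values,
$$(1-e^{-1000})L/10\le\rho<L/10.$$
Over the general class (3), the critical strength is therefore practically the initial gain. The linearized SIS model, by contrast, is a positive LTI network. Theorem IV.2 bounds its peak for every $L$ and all nonnegative initial data, even though its state is not confined to a cube.

## VI. Conclusion

For decoupled inputs and identical tuning parameters, we have determined when rate-limited and delayed local adaptation has a transient bounded independently of the network size. For general couplings, the condition is $\rho<1$, and the exponential rate above the threshold is $\log G$. For LTI couplings, delay-free tuning or positivity removes the threshold, whereas a tuning delay together with mixed signs allows exponential growth at large strength. The exact critical strength remains open for LTI networks of mixed sign with $\tau>0$, and for non-diagonal input matrices.

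## Appendix A: Proof of Theorem III.1

*(Upper bounds.)* Let $\eta_i(t)$ be the measure of $\{s\in[0,t]:|x_i(s)|>q\}$, with $\eta_i(t)=0$ for $t<0$. Since $q\ge a/b$ and $\eta_i(t-\tau)\ge\eta_i(t)-\tau$, rule (2) gives

$$k_i(t)\ge k_0+a\eta_i(t-\tau)\ge\kappa(\eta_i(t)).\tag{9}$$

The function $m$ is locally Lipschitz. It is locally constant where $\|x(t)\|<m(t)$, and $m-|x_i|$ has a minimum wherever $|x_i|=m$. Hence, for almost every $t$, either $\dot m(t)=0$ or

$$|x_i(t)|=m(t)\quad\text{and}\quad\dot m(t)\le(L-k_i(t))\,m(t)\quad\text{for some } i.\tag{10}$$

Suppose that $|x_i(t)|=m(t)>q$. Let $t-s\ge0$ be the last time before $t$ at which $|x_i|\le q$. Then $s\le\eta_i(t)$. For $0<u\le s$, (9) gives $k_i(t-s+u)\ge\kappa(u)$, so
$$\tfrac{d}{du}|x_i(t-s+u)|\le Lm(t)-\kappa(u)\,|x_i(t-s+u)|.$$
Comparison with (4) yields $m(t)\le q+m(t)z(s)$. We have shown that

$$z(s)\ge1-q/m(t)\quad\text{for some } s\le\eta_i(t).\tag{11}$$

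Every value of $m$ above $q$ is attained at such a time, so (11) proves item I).

Now let $\rho\ge1$. Let $s_n$ be the first time at which $z=1-1/n$, and put $\chi(s):=(L-\kappa(s))_+\mathbf 1_{s\ge s_n}$. If $m(t)>nq$ and (10) holds, then $\dot\eta_i(t)=1$, and $\eta_i(t)\ge s_n$ by (11). Together with (9), this gives
$$\frac{\dot m}{m}\le\sum_{i=1}^n\chi(\eta_i)\,\dot\eta_i\qquad\text{almost everywhere on }\{m>nq\}.$$
On $[s_n,t_1]$ we have $z\le1$, and hence $L-\kappa\le\dot z$. Integration therefore gives
$$\log\frac{m(t)}{nq}\le n\int_{s_n}^{t_2}(L-\kappa)\,ds\le n\Big(\frac1n+\log G\Big).$$
This is the upper bound in II) and III).

For the common gain in Remark III.3, define a single function $\eta$ from $\|x\|$ in the same way. Then (9) and (10) give $\dot m/m\le(L-\kappa(\eta))_+\dot\eta$ almost everywhere on $\{m>q\}$. The integral of the right-hand side is at most $L\tau+L^2/(2a)$.

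*(Lower bounds.)* Let $\rho\ge1$. Take an integer $r\ge t_1$ and set $\varepsilon:=t_1/r$. Choose continuous functions $\alpha_1,\dots,\alpha_r,\beta:\mathbb R\to[0,1]$, with $\alpha_\ell$ supported in $[(\ell-1)\varepsilon,\ell\varepsilon]$ and $\beta$ supported in $[t_1,t_2]$. Writing $\alpha:=\sum_\ell\alpha_\ell$, we require $\alpha+\beta=1$ on $[0,t_2]$ outside a set of measure at most $\varepsilon$. Put
$$\sigma_i:=(i-1)(t_2+1)-t_2,\qquad T_\ell:=1+(\ell-1)\varepsilon.$$
Let $\phi\equiv(R,0,\dots,0)$, $f_1=0$, and
$$f_i=L\sum_{\ell=1}^r\alpha_\ell(t-\sigma_i)\,x_{i-1}(t-T_\ell)+L\beta(t-\sigma_i)\,x_i(t),\qquad i\ge2.$$
This chain satisfies (3), and its solution is nonnegative. For $i\ge2$, the state $x_i$ vanishes up to time $\sigma_i$, so $k_i(\sigma_i+s)\le\kappa(s)$.

Let $P_i:=x_i(\sigma_i+t_2)$, so that $P_1=R$. Whenever $\alpha_\ell(t-\sigma_i)\neq0$, the time $t-T_\ell$ lies in $[\sigma_{i-1}+t_2,\ \sigma_{i-1}+t_2+\varepsilon]$. On that interval, node $i-1$ is unforced and its gain is at most $\bar\kappa:=k_0+a(t_2+1)$. Thus
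$$e^{-\bar\kappa\varepsilon}P_{i-1}\le x_{i-1}(t-T_\ell)\le P_{i-1}.$$
Variation of constants gives $P_i\ge g_rP_{i-1}$, where

$$g_r:=e^{-\bar\kappa\varepsilon}\left(L\int_0^{t_1}\alpha(s)\,e^{-\int_s^{t_1}\kappa}\,ds\right)\exp\int_{t_1}^{t_2}(L\beta-\kappa)\,ds.\tag{12}$$

We have $g_r\le G$, and $g_r\to z(t_1)G=G$ as $r\to\infty$. Hence $M_n\ge RG^{n-1}$.

Finally, let $\rho=1$, so that $t_1=t_2$ and $\beta=0$. Set
$$h:=(t_2-\tau)/2>0,\qquad \bar P:=\max\{P_{i-1},\ a/(bLh)\}.$$
Since $x_i(\sigma_i+s)\le L\bar Ps$, for $s\ge\tau+h$ we have
$$k_i(\sigma_i+s)\le k_0+\int_0^{s-\tau}\min\{a,bL\bar Pu\}\,du=\kappa(s)-\frac{a^2}{2bL\bar P}.$$
For $s\le\tau+h$, this improves the first integrand in (12) by a factor of at least $1+ha^2/(2bL\bar P)$. Thus
$$P_i\ge g_rP_{i-1}+c_1P_{i-1}/\bar P$$
for all large $r$, with $c_1>0$ independent of $i$ and $r$.

Given $n$, take $r$ so large that also $g_r^n\ge1/2$. Then $P_{i-1}\ge R/2$, and so $P_{i-1}/\bar P\ge c_2:=\min\{1,RbLh/(2a)\}$. Iterating gives $P_n\ge(R+(n-1)c_1c_2)/2$, which is the lower bound in II). ∎

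## Appendix B: Proof of Proposition III.4

Let $J_i(t):=\int_0^t|x_i|\,ds$ and $\gamma:=\min\{b,a/M\}$. Since $\dot k_i(t)\ge\gamma|x_i(t-\tau)|$, we have $k_i(t)\ge\gamma(J_i(t)-\tau M)$. A change of variables gives
$$\int_0^t|x_j(s-T_\ell(s))|\,ds\le\frac{MT_d+J_j(t)}{1-d}.$$
Fix $t$, and choose $i$ for which $J:=J_i(t)$ is largest. Integrating $\frac{d}{dt}|x_i|\le|f_i|-k_i|x_i|$ yields
$$\gamma\Big(\frac{J^2}{2}-\tau MJ\Big)\le\int_0^tk_i|x_i|\,ds\le M+\frac{\Lambda(MT_d+J)}{1-d}.$$
This bounds $J$ in terms of the listed constants. Moreover, $k_j(t)\le k_0+b(\tau M+J)$ for every $j$.

For the second statement, take the chain of Appendix A with a fixed $r$ such that $g_r>1$. After time $\sigma_n+t_2$, we have $\dot x_n\ge-k_n^\infty x_n$. For large $n$, the state $x_n$ therefore stays above $a/b$ for a time of at least $\log(bP_n/a)/k_n^\infty$. By (2),
$$(k_n^\infty)^2\ge a\log(bP_n/a)\ge a\log(bRg_r^{n-1}/a).\qquad∎$$

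## Appendix C: Proof of Proposition III.5

*(Item I.)* Suppose that $|x_i(t)|=m(t)=:\mu$. If $\mu\le q+\theta\mu$, the bound holds. Otherwise, let $t-s$ be the last time before $t$ at which $|x_i|\le q+\theta\mu$. For $0<u\le s$, the function $w(u):=|x_i(t-s+u)|-\theta\mu$ exceeds $q$. By (9), it satisfies $\dot w\le L\mu-\kappa w$. Hence $(1-\theta)\mu\le q+\rho\mu$.

*(Item II.)* Fix $t$, and put $\mu:=m(t)$ and $u_i:=k_ix_i$. We have $\|u(0)\|<\lambda\mu$. Suppose that some $|u_i|$ reaches $\lambda\mu$ in $[0,t]$, and consider the first such time. There $k_i\ge\lambda$, and
$$\tfrac{d}{dt}|u_i|\le a\mu+k_i\big(L-(1-\theta)\lambda\big)\mu\le\big(a+L\lambda-(1-\theta)\lambda^2\big)\mu<0,$$
a contradiction. So $\|u(t)\|\le\lambda m(t)$, and $|\dot x_i+k_ix_i|\le(L+\theta\lambda)m(t)$. The proof of (11) now applies with $L+\theta\lambda$ in place of $L$. ∎

## Appendix D: Proof of Theorem IV.1

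Suppose that no such constant exists. For every integer $\nu\ge2$, there is then a solution whose norm reaches $\nu q$ at some first time $t_\nu$. The network, $b$, $k_0$ and $R$ may depend on $\nu$. Divide the state by $\nu q$. Since (8) is linear, we obtain functions $x^\nu,k^\nu$ that satisfy (1), (8) and the following:

- $\|x^\nu(t)\|\le1$ for $t\le t_\nu$, with equality at $t_\nu$.
- $\|x^\nu(t)\|\le e^{Lt_+}/\nu$ for all $t\in\mathbb R$.
- For $t\ge0$, $k_j^\nu\ge0$ and $0\le\dot k_j^\nu\le a$, with $\dot k_j^\nu=a$ wherever $|x_j^\nu|\ge1/\nu$.

Call $\xi:(-\infty,0]\to[-1,1]$ a *profile* if, along some subsequence, it is the locally uniform limit of $x^\nu_{j_\nu}(s_\nu+\cdot)$ for some nodes $j_\nu$ and times $s_\nu\le t_\nu$. We show that every profile is zero.

*Step 1: Compactness.* Every sequence $(j_\nu,s_\nu)$ with $s_\nu\le t_\nu$ has a subsequence that defines a profile. After passing to a subsequence, one of three cases occurs.

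If $s_\nu$ is bounded above, the limit is zero by the second property.

If $s_\nu\to\infty$ and $k^\nu_{j_\nu}(s_\nu)\to\infty$, fix $S>0$. On $[s_\nu-S-1,s_\nu]$ the gain is at least $\underline k_\nu:=k^\nu_{j_\nu}(s_\nu)-a(S+1)$, and the input is bounded by $L$. Hence $|x^\nu_{j_\nu}|\le e^{-\underline k_\nu}+L/\underline k_\nu$ on $[s_\nu-S,s_\nu]$. The limit is again zero.

In the remaining case, $s_\nu\to\infty$ and $k^\nu_{j_\nu}(s_\nu)$ is bounded. The shifted states and gains are then uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly to functions $\xi$ and $\lambda$. Along a further subsequence, the inputs
$$g^\nu(s):=\sum_{\ell,l}A^\nu_{\ell,j_\nu l}\,x_l^\nu(s_\nu-T^\nu_\ell+s)$$
converge weak-* in $L^\infty(-\infty,0)$ to some $g$. Almost everywhere on $(-\infty,0)$,

$$\dot\xi=g-\lambda\xi,\qquad\lambda\ge0,\qquad0\le\dot\lambda\le a,\qquad\dot\lambda=a\ \text{ on }\{\xi\ne0\}.\tag{13}$$

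Every nonzero profile arises from this third case.

*Step 2: Derivative bounds.* Let $D:=3(L+\sqrt a)$ and $N_p:=D^pp!$. We claim that the distributional derivatives of every profile satisfy

$$\|\xi^{(p)}\|_{L^\infty}\le N_p\qquad\text{for all } p\ge0.\tag{14}$$

This holds for $p=0$. Assume it for all profiles and all orders up to $p$. Let $\xi$ be a nonzero profile, with $\lambda$ and $g$ as in (13).

First we bound $g^{(p)}$. For a test function $\varphi\in C_c^\infty(-\infty,0)$, (8) gives
$$\Big|\int g^\nu\varphi^{(p)}\Big|\le L\max_{\ell,l}\Big|\int x_l^\nu(s_\nu-T^\nu_\ell+s)\,\varphi^{(p)}(s)\,ds\Big|.$$
By Step 1, the maximizing functions have a subsequence converging to a profile. The induction hypothesis yields $|\int g\varphi^{(p)}|\le LN_p\|\varphi\|_{L^1}$. Thus $\|g^{(p)}\|_{L^\infty}\le LN_p$.

Next we differentiate (13). The functions $\xi^{(j)}$ with $j<p$ are Lipschitz. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this repeatedly, each $\xi^{(j)}$ with $j<p$ vanishes almost everywhere on $\{\xi=0\}$. Off that set, $\dot\lambda=a$. Therefore
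$$\dot\lambda\,\xi^{(j)}=a\,\xi^{(j)}\qquad\text{almost everywhere, for } j<p.$$
Differentiating $\dot\xi=g-\lambda\xi$ a total of $p$ times, we find that $\psi:=\xi^{(p)}$ satisfies
$$\dot\psi=w-\lambda\psi,\qquad w:=g^{(p)}-pa\,\xi^{(p-1)},\qquad |w|\le W:=LN_p+paN_{p-1}.$$
The terms with index $p-1$ are absent when $p=0$. In particular, $\psi$ is Lipschitz.

It remains to bound $\lambda\psi$ independently of the size of $\lambda$. Suppose that $\lambda(s)=K>0$. Then $\lambda\ge K/2$ on $[s-K/(2a),s]$. Variation of constants on this interval gives
$$K|\psi(s)|\le Ke^{-K^2/(4a)}N_p+2W\le\sqrt a\,N_p+2W.$$
Consequently,
$$|\dot\psi|\le3W+\sqrt a\,N_p\le\big(3L+3a/D+\sqrt a\big)N_p\le DN_p\le N_{p+1}.$$
This proves (14).

*Step 3: Conclusion.* By (14), every profile is real analytic on $(-\infty,0)$. A nonzero profile would have only isolated zeros there. Then (13) would give $\dot\lambda=a$ almost everywhere on $(-\infty,0)$, which is incompatible with $\lambda\ge0$. So every profile is zero.

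Now choose $s_\nu=t_\nu$ and $j_\nu$ with $|x^\nu_{j_\nu}(t_\nu)|=1$. Step 1 produces a profile with $|\xi(0)|=1$, a contradiction. ∎

## Appendix E: Proof of Theorem IV.2

Move any negative diagonal entries of $A_0$ into the gains. The gains remain nonnegative and nondecreasing, and still satisfy $k_i\ge\kappa(\eta_i)$. We may thus assume that all $A_\ell$ are nonnegative. Put $S:=\tau+L/a$. We prove a Harnack-type inequality: a large state must have been large during the preceding $S$ time units.

The initial data act on node $i$ through the measure
$$\mu_i:=\phi_i(0)\,\delta_0+\sum_{\ell,j}A_{\ell,ij}\,\phi_j(u-T_\ell)\,\mathbf 1_{0\le u<T_\ell}\,du.$$
Its atom is at most $R$, and its density is at most $LR$.

For a path $\pi=(i_0,\ell_1,i_1,\dots,\ell_N,i_N)$ with $i_N=i$, define
$$w_\pi:=\prod_{p=1}^NA_{\ell_p,i_pi_{p-1}},\qquad D_p:=T_{\ell_1}+\dots+T_{\ell_p},\qquad D_0:=0.$$
The weights of the paths of length $N$ sum to at most $L^N$. Iterating the variation of constants formula gives the usual path expansion

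$$x_i(t)=\sum_{N\ge0}\sum_\pi w_\pi\int F_{\pi,u}(t-u-D_N)\,\mu_{i_0}(du).\tag{15}$$

Here $F_{\pi,u}(h)=0$ for $h<0$. For $h\ge0$, with $\theta_0=0$ and $\theta_{N+1}=1$,
$$F_{\pi,u}(h)=h^N\!\!\int\limits_{0\le\theta_1\le\dots\le\theta_N\le1}\!\!\exp\Big(-h\sum_{p=0}^N\int_{\theta_p}^{\theta_{p+1}}k_{i_p}(u+D_p+h\theta)\,d\theta\Big)\,d\theta_1\cdots d\theta_N.$$
The remainder after $N$ iterations is at most $m(t)(Lt)^N/N!$, which tends to zero. Because the gains are nonnegative and nondecreasing, $F_{\pi,u}(h)/h^N$ is nonincreasing in $h>0$ and is at most $1/N!$.

Let $h_N:=\max\{2S,\ N/(6L)\}$, and split (15) according to the value of $h=t-u-D_N$.

If $h\ge h_N$ and $0\le s\le S$, then
$$F_{\pi,u}(h)\le(1-s/h)^{-N}F_{\pi,u}(h-s)\le e^{2sN/h}F_{\pi,u}(h-s)\le e^{12LS}F_{\pi,u}(h-s).$$
These terms are absent when $t<2S$. Otherwise they contribute at most $e^{12LS}x_i(t-s)$.

The terms with $h<h_N$ contribute at most
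$$R\sum_{N\ge0}\Big(\frac{(Lh_N)^N}{N!}+\frac{(Lh_N)^{N+1}}{(N+1)!}\Big)\le2R\sum_{N\ge0}\Big(\frac{(2LS)^N}{N!}+\Big(\frac e6\Big)^N\Big)\le6Re^{2LS}.$$

It follows that $x_i(t)>7qe^{12LS}$ forces $t\ge2S$ and $x_i>q$ on $[t-S,t]$. Then $k_i(t)\ge\kappa(S)\ge L$. By (10), $m$ cannot increase above $7qe^{12LS}$. ∎

## Appendix F: Proof of Theorem IV.3

Let $\Gamma\ge1$ be a large constant, and let $L:=3\Gamma$. For $N\ge0$, consider the $4N+2$ nodes $x_0$, $U_0,\dots,U_N$, and $X_j,Y_j,Z_j$ with $0\le j<N$. Define
$$w_j:=\sum_{l=j}^N2^{j-l}U_l,\qquad V_j:=X_j+Y_j-Z_j,$$
and let
$$\begin{aligned}
\dot x_0&=-k_{x_0}x_0, &\dot U_0&=\Gamma x_0-k_{U_0}U_0,\\
\dot X_j&=w_j-k_{X_j}X_j, &\dot Y_j&=U_j(t-\tau/2)-k_{Y_j}Y_j,\\
\dot Z_j&=w_j+U_j(t-\tau/2)-k_{Z_j}Z_j,\qquad &\dot U_{j+1}&=\Gamma V_j-k_{U_{j+1}}U_{j+1}.
\end{aligned}$$
This network has the form (8). The initial function equals $R$ at $x_0$ and zero elsewhere. We call $U_j,X_j,Y_j,Z_j$ *stage* $j$. Note that

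$$\dot V_j=-k_{Z_j}V_j+(k_{Z_j}-k_{X_j})X_j+(k_{Z_j}-k_{Y_j})Y_j.\tag{16}$$

*Step 1: Starting times.* We claim that all stages $l\ge j$ vanish up to time $j\tau$. This is clear for $j=0$. If it holds for $j$, the gains of these stages equal $k_0$ up to time $(j+1)\tau$. By (16), $V_l=0$ up to that time for all $l\ge j$. Hence the $U_l$ with $l\ge j+1$ vanish up to that time, and so do the corresponding $X_l,Y_l,Z_l$. The claim follows by induction.

In particular, the gains of stage $j$ are at most $\kappa(t-j\tau)$. Up to time $j\tau+\tau/2$, the nodes $X_j$ and $Z_j$ have the same input, and $Y_j=0$. Therefore

$$k_{X_j}=k_{Z_j}\quad\text{and}\quad k_{Y_j}=k_0\qquad\text{on }[0,\ j\tau+3\tau/2].\tag{17}$$

*Step 2: Constants.* Set $\vartheta:=e^{-2\tau(k_0+2a\tau)}$. For every node of stage $j$, the factor $e^{-\int k}$ over any subinterval of $[j\tau,(j+2)\tau]$ is at least $\vartheta$. The same holds for $x_0$ on $[0,2\tau]$. Define
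$$c:=\min\Big\{\frac{4\vartheta^2R}{\tau^2},\ \frac{\vartheta^3a(\tau/4)^4}{24}\Big\},\qquad E_j:=(c\Gamma)^{j+1},$$
$$h_0:=0,\qquad h_{j+1}:=h_j+\Big(\frac{4q}{\vartheta E_j}\Big)^{1/4}.$$
Choose $\Gamma$, independently of $N$, so large that for all $j\ge0$,

$$h_j\le\frac\tau4,\qquad \vartheta\Big(\frac\tau8\Big)^4\,2^{-j}E_j\,e^{-(k_0+a(j+1)\tau)\tau/8}\ge q,\qquad E_j\Big(\frac\tau4\Big)^3\ge2^{4j+5}R.\tag{18}$$

We prove the following statement by induction on $p=0,\dots,N$:
$$(\mathrm H_p)\qquad k_{Z_j}\ge\max\{k_{X_j},k_{Y_j}\}\ \text{ on }[0,\ p\tau+\tau/2],\ \text{ for all } j.$$
By (17), $(\mathrm H_0)$ holds. Assume $(\mathrm H_p)$. By (16), the variables $x_0,U_j,X_j,Y_j,V_j$ solve a linear system with nonnegative couplings on this interval. They are therefore nonnegative there, and so are the $Z_j$.

*Step 3: Amplification.* Under $(\mathrm H_p)$, we show by induction on $j\le p$ that

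$$U_j(j\tau+s)\ge E_j\,(s-h_j)_+^3,\qquad0\le s\le\tau/2.\tag{19}$$

For $j=0$, we have $U_0(s)\ge\Gamma\vartheta^2Rs\ge E_0s^3$.

Suppose that (19) holds for some $j<p$. Then $Z_j(j\tau+s)\ge\vartheta E_j(s-h_j)_+^4/4$ for $0\le s\le\tau/2$. This is at least $q$ when $s\ge h_{j+1}$. At time $t=(j+1)\tau+s$ with $0\le s\le\tau/2$, (2), (17) and (19) give
$$k_{Z_j}(t)-k_{Y_j}(t)\ge a(s-h_{j+1})_+,\qquad Y_j(t)\ge\vartheta E_j(\tau/4)^4/4.$$
Integrating (16), and then the equation for $U_{j+1}$, we obtain
$$U_{j+1}(t)\ge\Gamma\vartheta^3aE_j\frac{(\tau/4)^4}{24}(s-h_{j+1})_+^3\ge E_{j+1}(s-h_{j+1})_+^3.$$

*Step 4: The gains stay ordered.* Let $j\le l<p$ and $t\in[l\tau+\tau/2,\ l\tau+3\tau/2]$. By (19), $U_l(l\tau+3\tau/8)\ge E_l(\tau/8)^3$. Hence $U_l\ge\vartheta E_l(\tau/8)^3$ on $[t-\tau/8,t]$. On the same interval, $w_j\ge2^{-l}U_l$ and $k_{Z_j}\le k_0+a(l+1)\tau$. Variation of constants and the second inequality in (18), with index $l$, give $Z_j(t)\ge q$.

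For $j<p$, the gain $k_{Z_j}$ thus grows at the maximal rate $a$ throughout $[j\tau+3\tau/2,\ (p+1)\tau+\tau/2]$. Together with (17), this proves $(\mathrm H_{p+1})$ for these $j$. For $j\ge p$, (17) alone suffices.

The induction is complete. By (18) and (19),
$$U_N(N\tau+\tau/2)\ge E_N(\tau/4)^3\ge2^{4N+5}R.$$
Given $n\ge2$, choose $N$ with $4N+2\le n\le4N+5$ and add isolated nodes. ∎
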